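\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\def\A{\mathcal{A}}
\def\AG{\mathcal{A}_{\rm GOE}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Pol{\mathcal{P}}
\def\U{\mathcal{U}}
\def\ep{\varepsilon}
\def\t{\tau}

\begin{document}
\title{The 1D KPZ surface on a flat substrate is less correlated\\
than the GOE Dyson's Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the Airy$_1$ process, which describes the KPZ surface on a flat
substrate, with the scaling limit of the largest eigenvalue in the GOE Dyson's
Brownian motion. The two were once conjectured to coincide. We prove that, in
the normalization of the conjecture, it holds as an inequality: every
multi-point distribution function of the surface is at most that of the
eigenvalue, and so is the average of any convex function of a sum of bounded
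increasing one-point observables. This comes from an inequality at finite size
between space-like separated jump times of the totally ASEP and norms of blocks
of a complex symmetric Gaussian matrix. The same method shows that the
stationary Airy sheet, along sequences increasing in both variables, is less
correlated than the Airy$_2$ process.
\end{abstract}

A growing interface becomes rough, and in one dimension its large scale
fluctuations are the same for many local growth rules. These rules form the
Kardar-Parisi-Zhang (KPZ) universality class \cite{KPZ}. Much of our knowledge
of this class comes from a link between its solvable models and random
matrices. At a single point the height fluctuates like a largest eigenvalue.
The matrix belongs to the Gaussian unitary ensemble (GUE) if the surface grows
from a seed, and to the Gaussian orthogonal ensemble (GOE) if it grows from a
flat substrate \cite{BDJ,Jo2000,BR,PS2000}.

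For growth from a seed the link extends to several points. The height profile
converges to the Airy$_2$ process $\A_2$, which is also the limit of the largest
eigenvalue in the GUE Dyson's Brownian motion \cite{Dyson,PS2002,Jo2003}. For
special arrangements of the points there are identities in law at finite size
\cite{OY,BP,DW}, although the correspondence has its limits \cite{FF}.

The flat case has turned out to be different. Sasamoto \cite{Sa} expressed its
multi-point distribution as a Fredholm determinant, which defines the Airy$_1$
process $\A_1$; see also \cite{BFPS}. Following Ferrari \cite{Fe}, he proposed
that this process might describe the largest eigenvalue in the GOE Dyson's
Brownian motion, and he asked for an explanation of the connection. Bornemann,
Ferrari and Pr\"ahofer \cite{BFP} then found numerically that the two
covariances disagree. The covariance of $\A_1$ is now well understood. It
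decays like $e^{-4\t^3/3}$ to leading order in the exponent \cite{BBF}, and its
derivative gives a coalescence probability of geodesics \cite{GQX,Zh}. But to
our knowledge no relation between the multi-point distributions of the two
processes has been found.

In this article we prove such a relation. Let $y_1(t)>\cdots>y_N(t)$ be the
stationary GOE Dyson's Brownian motion,
\begin{equation}
\label{DBM}
 dy_i=\sqrt2\,dB_i+\Big(\sum_{j\neq i}\frac1{y_i-y_j}-\frac{y_i}2\Big)dt .
\end{equation}
The limit in law
\begin{equation}
\label{AGOE}
 \AG(\t)=\lim_{N\to\infty}\tfrac12N^{1/6}\big(y_1(4N^{-1/3}\t)-2\sqrt N\big)
\end{equation}
exists and is a continuous stationary process
\cite{So,La}, \cite[Theorem 1.2]{HZ}. We normalize $\A_1$ as in
\cite{BFPS}, so that the process in \cite{Sa} is $2\A_1(\t/2)$. Then $\A_1$ and
$\AG$ are exactly the processes compared in \cite{BFP}, where the constants
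were fixed by matching the one-point law and the short distance behavior.
We shall show in particular that, for all $m$, $\t_a$ and $s_a$,
\begin{equation}
\label{orth}
 \PP[\A_1(\t_a)\leq s_a\ (a=1,\cdots,m)]
 \leq
 \PP[\AG(\t_a)\leq s_a\ (a=1,\cdots,m)].
\end{equation}
We do not use a formula for either side. Instead we attach to each integer
configuration of the growth model a polynomial in the entries of a matrix, and
we study where these polynomials are concentrated.

It is convenient to use a stronger form of comparison. For random vectors
$X,Y\in\mathbb{R}^m$ we say that $X$ is less correlated than $Y$, and write
$X\preceq Y$, if $X_a$ and $Y_a$ have the same law for each $a$ and
\begin{equation}
\label{order}
 \E\,\Phi\Big(\sum_{a=1}^m g_a(X_a)\Big)\leq
 \E\,\Phi\Big(\sum_{a=1}^m g_a(Y_a)\Big)
\end{equation}
for all convex $\Phi:\mathbb{R}\to\mathbb{R}$ and all bounded, continuous,
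nondecreasing $g_a$. For Gaussian vectors, bounds of this type go back to
Slepian and Kahane \cite{Sl,Ka}. The relation $\preceq$ is preserved by weak
limits, by mixtures, and by common increasing affine changes of the
coordinates. By approximation in $L^1$ of the common marginals, (\ref{order})
extends to discontinuous $g_a$. Take $g_a(x)=1_{x>s_a}$. Then
$\Phi(x)=(1-x)_+$ gives an inequality of the form (\ref{orth}), and
$\Phi(x)=(x-m+1)_+$ gives the same inequality for the events
$\{X_a>s_a\text{ for all }a\}$.

Our growth model is the continuous time totally asymmetric simple exclusion
process (TASEP), in which particles on $\mathbb{Z}$ jump to the right at rate
one when the target site is empty. The flat surface corresponds to starting
with the even sites occupied. For an integer interval $[i,j]$, let $G([i,j])$
be the time at which the particle starting from $2i$ makes its $(j-i+1)$th
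jump. Then
\begin{equation}
\label{rec}
 G([i,j])=w_{ij}+\max\{G([i+1,j]),G([i,j-1])\},\qquad G(\emptyset)=0,
\end{equation}
where the $w_{ij}$ ($i\leq j$) are independent exponential variables of mean
one. Thus $G(I)$ is a point-to-line last passage time: it is the largest total
weight of a chain of nested subintervals of $I$. We call intervals
$I_a=[l_a,r_a]\subset[1,L]$ {\it space-like} if
\begin{equation}
\label{space}
 l_1\leq l_2\leq\cdots\leq l_m,\qquad r_1\leq r_2\leq\cdots\leq r_m .
\end{equation}
Intervals of a common length give the times at which different points of the
surface reach a given height. Intervals with a common left end give the jump
times of a tagged particle.

On the other hand, let $Z$ be an $L\times L$ complex symmetric matrix with
density proportional to $e^{-{\rm tr}Z\bar Z}$. Write $Z_I$ for its
$I\times I$ block and $\|\cdot\|$ for the operator norm. If $|I|=n$, the squared
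singular values of $Z_I$ have density proportional to
\begin{equation}
\label{LOE}
 \prod_{1\leq i<j\leq n}|\xi_i-\xi_j|\prod_{i=1}^n e^{-\xi_i},\qquad \xi_i>0
\end{equation}
\cite{Hua}. By a theorem of Baik and Rains, $G(I)$ has the law of the largest
point of (\ref{LOE}) \cite{BR}, \cite[(7)]{FW}. Our first main result is that
{\it for any space-like intervals}
\begin{equation}
\label{finite}
 \big(G(I_1),\cdots,G(I_m)\big)\preceq
 \big(\|Z_{I_1}\|^2,\cdots,\|Z_{I_m}\|^2\big).
\end{equation}
The proof consists of an analytic criterion and a combinatorial construction.

We begin with the criterion. Let $E$ be a Hermitian space of dimension $M$ with
norm $|\cdot|$, let $\gamma$ be the measure on $E$ with density
$\pi^{-M}e^{-|Z|^2}$, and let $\Pol_d\subset L^2(\gamma)$ be the space of
holomorphic homogeneous polynomials of degree $d$. For a nonempty compact set
$S$ of unit vectors of $E$ we put
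\begin{equation}
 \Lambda_S(Z)=\max_{e\in S}|\langle Z,e\rangle|^2,\qquad
 \deg_Sf=\max_{e\in S,\,Z\in E}\deg_t f(Z+te).
\end{equation}
{\it Let $S_1,\cdots,S_m$ be such sets, and let $G_1,\cdots,G_m$ be continuous
functions on $[0,\infty)^M$, homogeneous of degree one. Suppose that each
$\Pol_d$ has a basis $\{b_w\}$, labelled by the $w\in\mathbb{Z}_{\geq0}^M$ with
coordinate sum $d$, such that
\begin{equation}
\label{deg}
 \deg_{S_a}b_w\leq G_a(w)\qquad(a=1,\cdots,m).
\end{equation}
Now let $w$ have independent exponential coordinates of mean one and let $Z$
have law $\gamma$. If $G_a(w)$ and $\Lambda_{S_a}(Z)$ have the same law for each
$a$, then $(G_a(w))_a\preceq(\Lambda_{S_a}(Z))_a$.}

To prove this we pass to large degree, as in the theory of Okounkov bodies
\cite{Ok,WN}. Write $\Lambda_a=\Lambda_{S_a}$ and fix $\ep>0$. Let
$f\in\Pol_d$ have norm one and let $e\in S_a$. We expand $f$ in monomials of
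orthonormal coordinates, the first of which is $\langle Z,e\rangle$.
Integrating out the phases shows that, under the probability measure
$|f|^2\gamma$, the law of $|\langle Z,e\rangle|^2$ is a mixture of gamma
distributions with shapes at most $\deg_{S_a}f+1\leq d+1$. In the same way
$|Z|^2$ is gamma distributed with shape $d+M$. Replacing $S_a$ by a finite
$\ep/2$-net lowers $\Lambda_a$ by at most $\ep|Z|^2$. Chebyshev's inequality,
applied to each point of the net and to the event $|Z|^2>2d$, therefore gives
\begin{equation}
\label{conc}
 \int 1\{\Lambda_a>\deg_{S_a}f+3\ep d\}\,|f|^2d\gamma\leq C/d ,
\end{equation}
where $C$ depends on $\ep$ and $M$ but not on $f$ or $d$.

Let $D=\dim\Pol_d$. For a set $\U$ of labels let $K_\U=\sum_i|f_i|^2$, where
$\{f_i\}$ is any orthonormal basis of the span of $\{b_w:w\in\U\}$. This
function increases with $\U$, and
\begin{equation}
\label{KU}
 \int K_\U\,d\gamma=\#\U,\qquad 0\leq K_\U(Z)\leq|Z|^{2d}/d!,
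\end{equation}
the upper bound being the value for the set of all labels. Given $a$ and $s$,
put $\U'=\{w\in\U:G_a(w)\leq sd\}$. By (\ref{deg}), every $f$ in the
corresponding span has $\deg_{S_a}f\leq sd$. We split $K_\U$ into $K_{\U'}$, to
which (\ref{conc}) applies term by term, and a nonnegative remainder of
integral $\#(\U\setminus\U')$. This gives
\begin{equation}
 \int1\{\Lambda_a/d-3\ep>s\}K_\U\,d\gamma
 \leq\#\{w\in\U:G_a(w/d)>s\}+CD/d .
\end{equation}
Integrating against $dg_a(s)$ and using the equality in (\ref{KU}), we get
\begin{equation}
 \int g_a(\Lambda_a/d-3\ep)K_\U\,d\gamma
 \leq\sum_{w\in\U}g_a(G_a(w/d))+O(D/d),
\end{equation}
uniformly in $\U$. Now fix $c\in\mathbb{R}$ and choose
$\U=\{w:\sum_ag_a(G_a(w/d))<c\}$. Summing over $a$ and using (\ref{KU}), we find
\begin{equation}
\label{key}
 \frac1D\sum_w\Big(c-\sum_ag_a(G_a(w/d))\Big)_+
 \leq\int\Big(c-\sum_ag_a(\Lambda_a/d-3\ep)\Big)_+
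 \frac{|Z|^{2d}}{d!\,D}\,d\gamma+O(1/d).
\end{equation}
As $d\to\infty$, the vector $w/d$ on the left becomes uniform on the unit
simplex, and $Z/\sqrt d$ on the right becomes uniform on the unit sphere. Letting
$d\to\infty$ and then $\ep\to0$, we obtain
\begin{equation}
\label{put}
 \E\Big(c-\sum_ag_a(G_a(w))\Big)_+\leq
 \E\Big(c-\sum_ag_a(\Lambda_a(Z))\Big)_+
\end{equation}
for these two uniform laws. Apply this to the functions $g_a(R\,\cdot)$ and
average over a gamma variable $R$ of shape $M$. Since $Rw$ has independent
exponential coordinates and $\sqrt RZ$ has law $\gamma$, (\ref{put}) holds for
these laws too. The two sums over $a$ are then bounded variables with the same
mean. For such variables (\ref{put}), for all $c$, is equivalent to
(\ref{order}). This proves the criterion.

Next we construct the basis. Let $E$ be the space of complex symmetric
$L\times L$ matrices $Z=(z_{ij})$, with $|Z|^2={\rm tr}Z\bar Z$. For a subspace
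$V\subset\C^L$ put $S(V)=\{vv^T:v\in V,|v|=1\}$. We take $S_a=S(\C^{I_a})$, and
we let $G_a(w)$ be the value of $G(I_a)$ computed from $w$ by (\ref{rec}).
Fix nonnegative integers $w_{ij}$, $1\leq i\leq j\leq L$. For each integer
$h\geq1$ consider the level line
\begin{equation}
 \ell_h=\{[i,j]:\ G([i,j])-w_{ij}<h\leq G([i,j])\}.
\end{equation}
The interval $[i,j]$ belongs to exactly $w_{ij}$ level lines. If
$I\subsetneq[i,j]$ then $G(I)\leq G([i,j])-w_{ij}$, so no two members of
$\ell_h$ are nested. We can thus list them as $[i_1,j_1],\cdots,[i_q,j_q]$ with
$i_1<\cdots<i_q$ and $j_1<\cdots<j_q$.

Call $I_a$ {\it low} if $G(I_a)<h$. We cut the list between the positions $p$
and $p+1$ whenever some low $I_a$ satisfies
\begin{equation}
\label{cut}
 i_p<l_a,\qquad r_a<j_{p+1}.
\end{equation}
This divides $\ell_h$ into pieces $P$, and we define
\begin{equation}
\label{bw}
 b_w(Z)=\prod_{h\geq1}\ \prod_{P\text{ piece of }\ell_h}
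 \det[z_{i_pj_{p'}}]_{p,p'\in P}.
\end{equation}
The level lines are Viennot's shadow lines \cite{Vi}, and products of minors
are familiar from the Gr\"obner theory of determinantal ideals \cite{St,Co}.
Related bases appear in \cite{FFL,Rh}. The purpose of the cuts is to make one
basis work for all the $I_a$ at once.

Give $z_{ij}=z_{ji}$ the weight $ij$. By the rearrangement inequality, the
diagonal term of each determinant in (\ref{bw}) is strictly heavier than all its
other terms. Hence $b_w$ equals $\prod_{i\leq j}z_{ij}^{w_{ij}}$ plus lighter
monomials of the same degree, and the $b_w$ of degree $d$ form a basis of
$\Pol_d$.

We now check (\ref{deg}). Say that a piece {\it meets} $I_b$ if its determinant
has both a row index and a column index in $I_b$. Along a direction $vv^T$ with
$v\in\C^{I_b}$ each determinant has degree at most one, because $vv^T$ has rank
one, and it is constant unless the piece meets $I_b$. It therefore suffices to
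show that no piece of $\ell_h$ meets a low interval, and that at most one piece
of $\ell_h$ meets any given $I_b$. Indeed, only the levels $h\leq G(I_b)$ then
contribute to the degree, and each contributes at most one.

Let $I_a$ be low. It contains no member of $\ell_h$, so each $p$ has $i_p<l_a$ or
$j_p>r_a$. Let $p_0$ be the number of $p$ with $i_p<l_a$. Then $j_p>r_a$ for all
$p>p_0$, and if $0<p_0<q$ there is a cut after $p_0$. So each piece has either
all its row indices below $l_a$ or all its column indices above $r_a$, and it does
not meet $I_a$. Next take any $I_b$ and two different pieces. They are
separated by a cut (\ref{cut}) due to some $I_a$. If $b\leq a$, then
$r_b\leq r_a<j_{p+1}$ by (\ref{space}), and the later piece does not meet $I_b$.
If $b\geq a$, then $l_b\geq l_a>i_p$, and the earlier piece does not meet $I_b$.
This proves (\ref{deg}).

Finally, let the columns of $Q$ be an orthonormal basis of $V$ and put
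$Z_V=Q^*Z\bar Q$. This is a Gaussian complex symmetric matrix of size $\dim V$,
normalized like $Z$. Takagi's factorization gives
$\Lambda_{S(V)}(Z)=\|Z_V\|^2$. The marginals agree by (\ref{LOE}), so the
criterion yields (\ref{finite}).

The argument gives a little more, which we shall need. For an invertible matrix
$A$, the polynomials $b_w(A^{-1}Z(A^{-1})^T)$ satisfy (\ref{deg}) with
$S_a=S(A\C^{I_a})$. Hence
\begin{equation}
\label{oblique}
 (G(I_a))_a\preceq(\|Z_{V_a}\|^2)_a,\qquad
 V_a={\rm span}\{v_i:i\in I_a\},
\end{equation}
for {\it any} basis $v_1,\cdots,v_L$ of $\C^L$, orthogonal or not.

We turn to the scaling limit. Fix $\t_1<\cdots<\t_m$; by stationarity we may
take $\t_1=0$. Let $n$ be odd and set
\begin{equation}
 N=2n,\qquad l_a=1+\lfloor N^{2/3}\t_a\rfloor,\qquad r_a=l_a+n-1,\qquad
 k_a=l_{a+1}-l_a,\qquad L=r_m .
\end{equation}
It is known that, jointly in $a$,
\begin{equation}
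\label{toA1}
 \frac{G(I_a)-N}{2N^{1/3}}\to\A_1(\t_a)
\end{equation}
in law as $n\to\infty$ \cite{Sa,BFPS}; see \cite[(2.5)]{BBF} for this form.
Our second main result is that {\it for all $m$ and $\t_1<\cdots<\t_m$}
\begin{equation}
\label{main}
 \big(\A_1(\t_1),\cdots,\A_1(\t_m)\big)\preceq
 \big(\AG(\t_1),\cdots,\AG(\t_m)\big).
\end{equation}
The proof has three steps. We choose the $V_a$ so that the matrices in
(\ref{oblique}) give a Markov chain, we replace the chain by an
Ornstein-Uhlenbeck process, and we couple that process to (\ref{DBM}).

For the first step, take $V_1=\C^{[1,n]}$ and
\begin{equation}
 V_{a+1}=H_a\oplus\C^{[r_a+1,r_{a+1}]},
\end{equation}
where $H_a$ is a uniformly random subspace of $V_a$ of codimension $k_a$, chosen
independently of $Z$. Almost surely these spaces have the form required in
(\ref{oblique}). Suppose that $v_1,\cdots,v_{r_a}$ is a basis of $\C^{[1,r_a]}$
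which works for $V_1,\cdots,V_a$. Almost surely $H_a$ is a complement in $V_a$
of the span of $v_{l_a},\cdots,v_{l_{a+1}-1}$. Adding suitable combinations of
these vectors to $v_{l_{a+1}},\cdots,v_{r_a}$ turns the latter into a basis of
$H_a$. This does not change ${\rm span}\{v_i:i\in I_b\}$ for $b\leq a$, because
$l_b\leq l_a$. We then append the new coordinate vectors. Thus (\ref{oblique})
holds for almost every choice of the $H_a$, and hence also after averaging over
them.

Call a function $\phi$ of an $n\times n$ complex symmetric matrix $W$ invariant
if $\phi(UWU^T)=\phi(W)$ for all unitary $U$. Let $\gamma$ now denote the
Gaussian law of $W$. On the invariant functions in $L^2(\gamma)$ define
$T_k=\Pi E_k$, where $E_k$ is the conditional expectation given the upper left
block of size $n-k$ and $\Pi$ is the average over $U$. Condition on
$V_1,\cdots,V_a$ and on $Z_{[1,r_a]}$. The upper left block of $Z_{V_{a+1}}$ is
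the compression of $Z_{V_a}$ to a uniformly random subspace, and its other
entries are new independent Gaussians. So for bounded invariant $\phi_a$,
\begin{equation}
\label{chain}
 \E\prod_{a=1}^m\phi_a(Z_{V_a})
 =\int\phi_1T_{k_1}(\phi_2T_{k_2}(\cdots T_{k_{m-1}}\phi_m))\,d\gamma .
\end{equation}

For the second step, let $W(t)$ be the stationary Ornstein-Uhlenbeck process
with marginal $\gamma$ and correlation $e^{-|t-t'|/2}$, and let $R_k$ be its
transition operator for the time $2k/n$. We claim that, if $k/n^{2/3}$ stays in
a compact subset of $(0,\infty)$, then on invariant functions
\begin{equation}
\label{TR}
 \|T_k-R_k\|_{L^2(\gamma)\to L^2(\gamma)}=O(n^{-1/6}).
\end{equation}
We use two classical facts. First, the polynomials in $W$ are the direct sum of
inequivalent irreducible $GL_n$-modules $\Pol_\lambda\subset\Pol_{|\lambda|}$,
one for each partition $\lambda$ with at most $n$ parts, whose characters are
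the Schur functions $s_{2\lambda}$ \cite{Hua,Ma}. Second, Wick ordering
$f\otimes\bar g\mapsto{:}f\bar g{:}$ identifies
$\bigoplus_{p,q}\Pol_p\otimes\overline{\Pol_q}$ unitarily with $L^2(\gamma)$.
Under this identification $E_k$ sets the variables outside the block to zero in
both $f$ and $g$, while $R_k$ multiplies all variables by $e^{-k/n}$
\cite[Chap.~4]{Ja}.

By Schur's lemma the invariant functions have the orthogonal basis
$\psi_\lambda=\sum_i{:}f_i\bar f_i{:}$, where $\{f_i\}$ is an orthonormal basis of
$\Pol_\lambda$. Clearly $R_k\psi_\lambda=e^{-2|\lambda|k/n}\psi_\lambda$.
Setting the variables outside the block to zero is the action of the matrix
${\rm diag}(1^{n-k},0^k)$. It is an orthogonal projection which preserves
$\Pol_\lambda$ and has rank $s_{2\lambda}(1^{n-k})$ there. Therefore
$T_k\psi_\lambda=t_\lambda\psi_\lambda$, where by the hook-content formula
\begin{equation}
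 t_\lambda=\frac{s_{2\lambda}(1^{n-k})}{s_{2\lambda}(1^n)}
 =\prod_{(i,j)\in2\lambda}\Big(1-\frac k{n+j-i}\Big).
\end{equation}
If $|\lambda|\leq\sqrt n$, each of the $2|\lambda|$ factors has logarithm
$-k/n+O(n^{-2/3})$, so that
$t_\lambda=e^{-2|\lambda|k/n}(1+O(n^{-1/6}))$. For any $\lambda$, either one
factor vanishes or all lie in $(0,1)$. Hence $0\leq t_\lambda\leq t_\mu$ when
$\mu\subset\lambda$. If $|\lambda|>\sqrt n$, we take $\mu$ of size
$\lfloor\sqrt n\rfloor$ and find that both eigenvalues are $O(e^{-cn^{1/6}})$.
This proves (\ref{TR}). Replacing the operators in (\ref{chain}) one at a time,
we get, uniformly over invariant $\phi_a$ with $|\phi_a|\leq1$,
\begin{equation}
\label{toOU}
 \E\prod_a\phi_a(Z_{V_a})=\E\prod_a\phi_a(W(t_a))+O(n^{-1/6}),\qquad
 t_a=\frac{2(l_a-1)}n=4N^{-1/3}\t_a+O(N^{-1}).
\end{equation}

The third step is needed because the edge limit of Laguerre processes is proved
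in \cite{HZ} only away from the square case, which is the case we have here.
We use the coupling and maximum principle method of \cite{BEYY,La}. Let
$x_1(t)>\cdots>x_n(t)>0$ be the singular values of $2W(t)$, and put
$x_{N+1-j}=-x_j$. The generator of $2W$ is $\Delta-\frac12x\cdot\nabla$, and the
Jacobian of Takagi's factorization is $\prod_{i<j\leq n}(x_i^2-x_j^2)\prod_{i\leq n}x_i$.
Taking the radial part gives, for $i\leq n$,
\begin{equation}
\label{sv}
 dx_i=\sqrt2\,dB_i+\Big(\sum_{j\leq N,\,j\neq i}\frac1{x_i-x_j}
 +\frac1{2x_i}-\frac{x_i}2\Big)dt .
\end{equation}
There are no collisions, since the matrices with a repeated or zero singular
value have real codimension two. We solve (\ref{DBM}) with the same
$B_1,\cdots,B_n$, with independent $B_{n+1},\cdots,B_N$, and with an independent
GOE initial condition. It has a strong solution without collisions
\cite[Sect.~4.3]{AGZ}.

We need the rigidity of eigenvalues. Define $\kappa_j$ by
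$\frac1{2\pi}\int_{\kappa_j}^{2\sqrt N}\sqrt{4N-x^2}\,dx=j$. For any $\ep,p>0$,
any fixed time and all large $N$, with probability at least $1-N^{-p}$,
\begin{equation}
\label{rigid}
 |x_j-\kappa_j|+|y_j-\kappa_j|\leq N^{\ep-1/6}\min(j,N+1-j)^{-1/3}
 \qquad(1\leq j\leq N).
\end{equation}
For $y$ this is proved in \cite{EYY}. By (\ref{LOE}), the $x_j/\sqrt2$ with
$j\leq n$ are distributed as the singular values of a real standard Gaussian
$n\times(n+1)$ matrix. These lie between the singular values of the same index
of square matrices of sizes $n$ and $n+1$. For square matrices the bound is
proved in \cite{BEKYY} away from the origin and in \cite{AEK} up to the origin.
We fix $\ep=1/10$ and apply (\ref{rigid}) on a time grid of spacing $N^{-10}$.
Each of $x$ and $y$ is in law the spectrum of a matrix Ornstein-Uhlenbeck
process, so Weyl's inequality controls the times in between. Thus, with
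probability tending to one, (\ref{rigid}) holds up to a factor two for all
$t\in[0,2\log N]$. We work on this event.

The noise cancels in $u_i=x_i-y_i$ for $i\leq n$, and
\begin{equation}
\label{par}
 \frac{du_i}{dt}=\sum_{j\neq i}c_{ij}(u_j-u_i)+\frac1{2x_i}-\frac{u_i}2,\qquad
 c_{ij}=\frac1{(x_i-x_j)(y_i-y_j)}>0 .
\end{equation}
Put $\delta=N^{\ep-1/2}$ and $u_*=\max_{i\leq n/2}|u_i|$. By (\ref{rigid}) we have
$|u_j|\leq C\delta$ for $n/2<j\leq n$, and $\sum_{j\leq N}|u_j|\leq CN\delta$.
For $i\leq n/2$ and $j>n$ we also have $c_{ij}\leq C/N$ and $1/x_i\leq C\delta$.
Suppose that $u_*\geq C\delta$, and consider (\ref{par}) at an index where the
maximum is attained. The terms with $j\leq n$ cannot increase $|u_i|$. The terms
with $j>n$, together with $1/(2x_i)$, increase it at a rate of at most
$C'\delta$. Hence $du_*/dt\leq-u_*/2+C'\delta$ at almost every time at which
$u_*\geq C\delta$, and so $u_*(t)\leq u_*(0)e^{-t/2}+C''\delta$. As
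$u_*(0)=O(1)$, it follows that
\begin{equation}
\label{close}
 \sup_{\log N\leq t\leq2\log N}|x_1(t)-y_1(t)|=O(\delta)=o(N^{-1/6}).
\end{equation}

Recall that $\|W\|^2=x_1^2/4$ and that each of $x$ and $y$ is stationary. By
(\ref{AGOE}) and (\ref{close}), the variables $(\|W(t_a)\|^2-N)/(2N^{1/3})$
converge jointly in law to $\AG(\t_a)$. By (\ref{toOU}) the same is true with
$Z_{V_a}$ in place of $W(t_a)$. Together with (\ref{oblique}) and (\ref{toA1}),
this proves (\ref{main}), and with it (\ref{orth}).

We note some consequences. The Fredholm determinant of \cite{Sa} is a lower
bound for every multi-time distribution function of $\AG$. By continuity, the
maximum of $\A_1+f$ over a compact interval is stochastically at least that of
$\AG+f$, for every continuous $f$. Hoeffding's formula,
\begin{equation}
\label{Hoe}
 {\rm Cov}(X,Y)=\iint\big(\PP[X\leq s,Y\leq s']-\PP[X\leq s]\PP[Y\leq s']\big)\,ds\,ds',
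\end{equation}
gives for all $\t$
\begin{equation}
\label{cov}
 {\rm Cov}(\A_1(0),\A_1(\t))\leq{\rm Cov}(\AG(0),\AG(\t)).
\end{equation}
This determines the sign of the discrepancy observed in \cite{BFP}.

The inequality (\ref{cov}) is strict for large $\t$, so (\ref{main}) is not an
identity. To see this, let $f(x)=\max(-1,\min(x,1))$ and
$C_f(\t)={\rm Cov}(f(\AG(0)),f(\AG(\t)))$. Since (\ref{DBM}) is reversible, the
finite $N$ version of $C_f$ is the Laplace transform of a positive measure.
Jensen's inequality passes to the limit and gives
$C_f(\t)/C_f(0)\geq(C_f(\t_0)/C_f(0))^{\t/\t_0}$ for $\t\geq\t_0>0$. By continuity
$C_f(\t_0)>0$ for small $\t_0$. The integrand in (\ref{Hoe}) is nonnegative for
$\A_1$ by the FKG inequality \cite[Lemma 3.2]{BBF}, and hence for $\AG$ by
(\ref{orth}). As $C_f(\t)$ is its integral over $[-1,1]^2$, the right side of
(\ref{cov}) is at least $C_f(\t)\geq ce^{-c'\t}$. The left side is
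$e^{-(4/3+o(1))\t^3}$ \cite[Theorem 1.1]{BBF}.

Next we show that the phenomenon is not special to the flat geometry. Put
independent exponential weights $w_{ij}$ of mean one on the strip
$[1,n]\times[1,L]$. For $I=[l,r]$ let $\tilde G(I)$ be the largest weight of a
directed path from $(1,l)$ to $(n,r)$. Let $X$ be an $n\times L$ matrix of
independent standard complex Gaussians, and let $X_I$ consist of its columns in
$I$. Then $\tilde G(I)$ and $\|X_I\|^2$ have the same law \cite{Jo2000}. Our
third result is that {\it for arbitrary intervals $I_a\subset[1,L]$}
\begin{equation}
\label{strip}
 \big(\tilde G(I_1),\cdots,\tilde G(I_m)\big)\preceq
 \big(\|X_{I_1}\|^2,\cdots,\|X_{I_m}\|^2\big).
\end{equation}

We apply the criterion with $S_a=\{uv^T:|u|=|v|=1,\ v\in\C^{I_a}\}$, for which
$\Lambda_{S_a}(X)=\|X_{I_a}\|^2$. This time we use Lusztig's dual canonical basis
\cite{Lu}, through the following property \cite[Sects.~1 and 3.2]{BGL}. A tensor
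product of irreducible $GL_L$-modules has a basis labelled by the tensor product
of their crystals. Take any standard Levi subgroup and any label, and let $\mu$
be the highest weight of the component of this label in the crystal restricted
to the subgroup. Then the basis vector lies in the sum of the isotypic
components of the subgroup whose highest weights are at most $\mu$ in its
dominance order.

Here $\Pol_d$ is the direct sum of the modules
${\rm Sym}^{d_1}\C^L\otimes\cdots\otimes{\rm Sym}^{d_n}\C^L$ with $\sum_id_i=d$,
and the labels are the nonnegative integer matrices $w$ with sum $d$. Take the
Levi subgroup generated by $GL(\C^I)$ and the diagonal matrices. The part of
$\mu$ indexed by $I$ is the Robinson-Schensted-Knuth shape of the columns $I$ of
$w$, and its largest entry is $\tilde G(I)$ \cite[Chaps.~8 and 9]{BS}. So all the
weights in the sum of isotypic components above have their $I$-coordinates at
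most $\tilde G(I)$. In other words, the polynomials in that sum have degree at
most $\tilde G(I)$ in each column of $X_I$. The sum is invariant under
$GL(\C^I)$, so the same bound holds along every $uv^T$ with $v\in\C^I$. This is
(\ref{deg}), and (\ref{strip}) follows.

Keep $n$ fixed, take $I_a=(Ks_a,Kt_a]$, subtract $|I_a|$ on both sides of
(\ref{strip}) and divide by $\sqrt K$. As $K\to\infty$, Donsker's theorem for
the row sums of $w$ and the central limit theorem for $X_IX_I^*$ give
\begin{equation}
\label{BLPP}
 \big(\mathcal{B}_n(s_a,t_a)\big)_a\preceq
 \big(\lambda_{\max}(H(t_a)-H(s_a))\big)_a
\end{equation}
for all $s_a<t_a$. Here $\mathcal{B}_n(s,t)$ is the last passage time from time
$s$ to time $t$ across $n$ independent standard Brownian motions, and $H$ is the
$n\times n$ Hermitian Brownian motion with $\E|H_{ij}(t)|^2=|t|$.

This has a scaling limit in terms of the Airy sheet $\mathcal{S}$. {\it If
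$\alpha_1\leq\cdots\leq\alpha_m$ and $\beta_1\leq\cdots\leq\beta_m$, then}
\begin{equation}
\label{sheet}
 \big(\mathcal{S}(\alpha_a,\beta_a)+(\alpha_a-\beta_a)^2\big)_a\preceq
 \big(\A_2(\alpha_a+\beta_a)\big)_a .
\end{equation}
This complements the shift invariance of \cite{BGW}, which gives identities in
law when the two sequences are oppositely ordered. For the proof, take
$s_a=2n^{-1/3}\alpha_a$ and $t_a=1+2n^{-1/3}\beta_a$. By \cite{DOV}, the variables
$n^{1/6}(\mathcal{B}_n(s_a,t_a)/\sqrt{t_a-s_a}-2\sqrt n)$ converge jointly to the
left side of (\ref{sheet}). The matrices $Y_a=(H(t_a)-H(s_a))/\sqrt{t_a-s_a}$ are
jointly Gaussian GUE matrices with correlations
\begin{equation}
 \rho_{ab}=1-n^{-1/3}(|\alpha_a-\alpha_b|+|\beta_a-\beta_b|)+O(n^{-2/3}).
\end{equation}
By the ordering, these differ by $O(n^{-2/3})$ from
$\rho'_{ab}=\exp(-n^{-1/3}|\alpha_a+\beta_a-\alpha_b-\beta_b|)$. Let $(Y'_a)$ be
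an independent family of GUE matrices with correlations $\rho'_{ab}$, and put
$\chi=n^{1/6}(\lambda_{\max}-2\sqrt n)$. The $Y'_a$ are samples of the stationary
GUE Dyson's Brownian motion, so $(\chi(Y'_a))_a$ converges to the right side of
(\ref{sheet}). For $Y^\theta=\sqrt\theta\,Y+\sqrt{1-\theta}\,Y'$ and a smooth
compactly supported $F$, Gaussian integration by parts gives
\begin{equation}
 \frac d{d\theta}\E F\big((\chi(Y^\theta_a))_a\big)
 =\frac12\sum_{a\neq b}(\rho_{ab}-\rho'_{ab})\,
 \E\big[\partial_a\partial_bF\;
 \langle\nabla\chi(Y_a^\theta),\nabla\chi(Y_b^\theta)\rangle\big].
\end{equation}
No second derivative of $\chi$ occurs, because $\rho_{aa}=\rho'_{aa}$, and so the
formula holds for the Lipschitz function $\chi$ by smoothing. As
$|\nabla\chi|\leq n^{1/6}$, the right side is $O(n^{-1/3})$. Hence
$(\chi(Y_a))_a$ has the same limit as $(\chi(Y'_a))_a$, and (\ref{BLPP}) gives
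(\ref{sheet}).

In summary, the conjectured identity between the flat KPZ surface and the GOE
Dyson's Brownian motion survives as an inequality, for any number of points and
at all distances. Its finite size form holds for space-like points of the flat
TASEP, and it has a counterpart for arbitrary passage times across a strip. In
both cases the passage times bound the degrees of a basis of polynomials in rank
one directions, and such polynomials are concentrated where the corresponding
matrix norms obey the same bounds. We have not proved that (\ref{cov}) is strict
for every $\t\neq0$, and we have not treated the lower layers of the flat
multi-layer model of \cite{Fe}. For the latter one would need a basis which
controls the degrees in directions of higher rank as well.

\end{document}
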